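# Active Packet Drop Control for a Drifting Periodic Source: Asymptotic Limits of Full Power Down

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a receiver that harvests Bernoulli energy at rate $q$ and cannot detect updates while it is OFF. The source has rate $\lambda$. Its inter-update times are a long period plus independent bounded jitter, whose law is fixed and has span one and variance $v$. We work in the limit $\lambda\to0$ with $\lambda^2\ll q\ll\lambda$. We prove that every policy, with any battery, has average age of information at least $(4/\pi-o(1))\,v\lambda/q^2$. Sleep-and-search schemes attain this bound for $B_{max}=\infty$ and its order for $B_{max}=1$. The best age-threshold policies of Rafiee and Ozel are worse by the unbounded factors $(\pi/4+o(1))\ln(q/\lambda^2)$ and $\Theta(q/\lambda^2)$, respectively. The lower bound follows from a sharp inequality on the number of probes needed to find a hidden random walk.

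## I. Introduction

This paper studies how fresh an energy harvesting receiver can keep its information when it must switch its radio off to save energy. Rafiee and Ozel [1] distinguish two ways of doing so. Under *partial* power down, the node still detects that an update is present. Under *full* power down it does not, so it pays for every slot in which it listens. For a Bernoulli source, they analyze age-threshold policies with battery sizes $B_{max}=1$ and $B_{max}=\infty$.

With a Bernoulli source, all slots are equally likely to hold an update. Many sources are instead periodic, with timing errors that accumulate. A Bluetooth Low Energy advertiser, for example, adds a fresh pseudo-random delay to every advertising interval [2]. A sleeping receiver gradually loses track of such a source, and the longer it sleeps, the more the next update costs. We ask how far the full power down schemes of [1] can be improved in this situation.

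Threshold policies minimize the age of information (AoI) of energy harvesting transmitters in several models [3]–[5]. Recent work also optimizes AoI over wake times that are agreed in advance [6]. In these settings the node need not find out when a packet comes. Work on clock error, such as [7], chooses a guard interval that captures a packet with a prescribed probability. The closest work mathematically is on paging a randomly moving user [8], [9]. Hajek, Mitzel and Yang [9] use majorization to show that nearest-first paging and distance-threshold registration are jointly optimal for symmetric random walks. There, searches are triggered externally and end before the user moves. Our receiver chooses when to search, and it may spread its probes over time while the target moves. We know of no earlier sharp AoI bound for this problem.

We consider a source of rate $\lambda$ with fixed, bounded, span-one jitter of variance $v$. For $\lambda\to0$ and $\lambda^2\ll q\ll\lambda$, we obtain the following leading terms for the average AoI under full power down.

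| | Best age-threshold policy | Best policy |
|---|---|---|
| $B_{max}=1$ | $\dfrac1{q\lambda}$ | $\Theta\left(\dfrac{\lambda}{q^2}\right)$ |
| $B_{max}=\infty$ | $\dfrac{v\lambda}{q^2}\ln\dfrac q{\lambda^2}$ | $\dfrac4\pi\,\dfrac{v\lambda}{q^2}$ |

The main step is to show that finding a random walk at a random step $J$ costs, to first order, at least $\sqrt{8v/\pi}\,\mathbb E\sqrt J$ probes on average. The walk need not be symmetric or unimodal. We take the use of rearrangement from [9], and our potential function is a version of Massey's expected number of guesses [10]. The new ingredient is an auxiliary distribution whose potential keeps growing at the Gaussian rate, however the earlier probes were placed.

## II. The Model

Time is slotted. The receiver and its energy supply are those of [1], and only the source is different.

### A. Information Update Model

Updates arrive at times $0=W_0<W_1<\cdots$, where $W_j-W_{j-1}=p+\xi_j$ and $p$ is a positive integer. The $\xi_j$ are i.i.d. on $\{0,\dots,b\}$ with variance $v>0$. They have *span one*, meaning that the differences of their possible values have greatest common divisor one. Put
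$$\mu=1/\lambda=p+\mathbb E\xi_1,\qquad Z_j=W_j-j\mu .$$

The update at time $0$ is received. Let $\Delta_t$ be the time since the last reception. The average AoI is
$$\Delta=\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\mathbb E\left[\Delta_t+\tfrac12\right],$$
so an interval of length $T$ between receptions contributes $T^2/2$, as in [1].

We use four classical facts [11], [12]. Here $\varphi_s$ is the centered normal density with variance $s$.

* **Local limit theorem.** $\sup_x\sqrt j\,|\mathbb P(W_j=x)-\varphi_{jv}(x-j\mu)|\to0$ as $j\to\infty$.
* **Cramér's theorem.** If $j\to\infty$ and $0\le y=o(j)$, then $\ln\mathbb P(Z_j<-y)=-(1+o(1))\,y^2/(2vj)+O(1)$.
* **Hoeffding's inequality.** $\mathbb P(\max_{i\le j}|Z_i|>y)\le2e^{-2y^2/(jb^2)}$ for $y\ge0$.
* **Lévy's inequality.** A random walk $Y$ from $0$ with symmetric steps satisfies $\mathbb P(\max_{i\le t}Y_i>y)\le\mathbb P(|Y_t|>y)$ for $y\ge0$.

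### B. Energy Model

Energy arrivals $E_t$ are i.i.d. Bernoulli($q$) and independent of the source. The node is ON if $D_t=1$ and OFF if $D_t=0$. The battery starts at a finite level and obeys
$$D_t\le B_t,\qquad B_{t+1}=\min\{B_t-D_t+E_{t+1},\,B_{max}\}.$$
An update is received exactly when it arrives in an ON slot. Under full power down, $D_t$ may depend on the energy arrivals so far, on private randomness, and on what was heard in earlier ON slots. Let $\Delta^*(B_{max})$ be the infimum of $\Delta$ over all such policies.

For an interval between receptions, $T$ is its length, $N$ is its number of ON slots, and $J$ is its number of source updates. The counts include the final reception. If the intervals are i.i.d., then $\Delta=\mathbb ET^2/(2\mathbb ET)$.

All asymptotic statements refer to a fixed jitter law and the limit
$$p\to\infty,\qquad q\mu\to0,\qquad \Lambda:=q\mu^2\to\infty. \tag{1}$$
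Implied constants may depend on the jitter law.

### C. Age-Threshold Based Policies

We compare with the two full power down policies of [1]. For $B_{max}=1$, the node is ON whenever it has energy and at least $\tau\ge1$ slots have passed since the last reception.

For $B_{max}=\infty$, the node is ON from age $\tau$ until the next reception, subject to the power constraint $\mathbb EN\le q\,\mathbb ET$. Here we allow $\tau$ to be drawn afresh in each interval from any law with finite second moment. This covers the time sharing between thresholds in [1].

Let $\Delta_{th}(B_{max})$ be the infimum of $\mathbb ET^2/(2\mathbb ET)$ over the corresponding class.

## III. A Lower Bound for Every $B_{max}$

### A. The Cost of Finding a Random Walk

A *probe* $(j,x)$ succeeds if $W_j=x$. Consider a list of probes $(j_1,x_1),\dots,(j_n,x_n)$ with $0\le j_1\le\dots\le j_n\le M$, where $M\ge1$. Let $I$ be the index of the first success, with $I=\infty$ if all fail. Put $\kappa=\sqrt{8v/\pi}$.

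**Theorem 1.** *For every $0<c<\kappa$ there is a constant $K$, depending only on $c$ and the jitter law, such that every list satisfies*
$$\mathbb E\min(I,n)+K\sqrt M\,\mathbb P(I=\infty)\ \ge\ c\,\mathbb E\left[\sqrt{j_I};\ I<\infty,\ j_I\ge K\right]. \tag{2}$$

The constant $\kappa$ is best possible. Probing all possible values of $W_j$ in order of distance from $j\mu$ takes $2\mathbb E|Z_j|+O(1)\sim\kappa\sqrt j$ probes on average.

*Proof.* Changing $p$ only translates the probes, so no constant below depends on $p$.

**Step 1: Rearrangement.** Call a sequence $G(0),G(1),\dots$ a *tail* if it is convex and eventually zero. A tail is nonnegative and nonincreasing. We extend it to negative arguments by $G(-k)=2G(0)-G(k)$. Inequalities between tails refer to $k\ge0$.

For a finitely supported measure $u$ on $\mathbb Z$, define the tail
$$\Gamma_u(k)=\min_{|A|=k}u(\mathbb Z\setminus A).$$
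It is concave in $u$ and invariant under translation. Hence convolving $u$ with a probability law cannot decrease $\Gamma_u$.

For the uniform law $U_r$ on $\{-r,\dots,r\}$, we need the stronger bound
$$\Gamma_{u*U_r}(k)\ge\frac1{2r+1}\sum_{i=-r}^r\Gamma_u(k+2i). \tag{3}$$
This is a case of the classical rearrangement inequalities [13, Ch. X]. We include a proof, whose counting step is an integer case of Pollard's inequality [14].

The case $k=0$ is an equality. Let $k\ge1$, $\omega=2r+1$, and $C=\Gamma_u(0)-\Gamma_u$. The function $C$ is odd, and it is concave on $\mathbb Z_{\ge0}$. For $A=\{a_1<\dots<a_k\}$, let $f(x)$ count the points of $A$ within distance $r$ of $x$, and let $\ell_s=|\{f\ge s\}|$. Then
$$\omega\,(u*U_r)(A)=\sum_xf(x)u(x)\le\sum_{s=1}^{\min(k,\omega)}C(\ell_s).$$

Fix $s\le\min(k,\omega)$ and color $a_i$ by $i\bmod s$. The points counted by $f(x)$ have consecutive indices, so they carry $\min(f(x),s)$ colors. Points of one color are at least $s$ apart. A color with $k'$ points is therefore seen from at least $\omega+(k'-1)s$ positions $x$. Summing over colors gives
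$$\ell_1+\dots+\ell_s\ge s(k+\omega-s)=\sum_{i=1}^s(k+\omega+1-2i).$$
Both sides equal $k\omega$ when $s=\min(k,\omega)$. Karamata's majorization inequality now gives $\sum_sC(\ell_s)\le\sum_sC(k+\omega+1-2s)$. If $k<\omega$, the last sum can be extended to $s=\omega$, because the added terms cancel by oddness. This proves (3).

**Step 2: A symmetric walk inside the given walk.** Fix $c_1\in(c,\kappa)$ and a small $\varepsilon>0$. Let $a$ be an integer nearest to $L\mu$, and let $h=\lfloor\sqrt L/\varepsilon\rfloor$. For large $L$, the local limit theorem gives
$$\mathbb P(W_L=a+x)\ge(1-\varepsilon)\varphi_{Lv}(x)\mathbf 1\{|x|\le h\}=\sum_{r=0}^h\alpha_rU_r(x),$$
for some $\alpha_r\ge0$.

Let $\eta$ have law $\sum_r\alpha_rU_r$ with the missing mass placed at $0$. It is symmetric and unimodal, and $|\eta|\le h$. Its variance $w$ can be made arbitrarily close to $Lv$ in ratio. We fix $\varepsilon$ and $L$ so that
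$$8w/\pi>c_1^2L. \tag{4}$$

Define $HG(k)=\mathbb E\,G(k+2\eta)$. If $u'$ is $u$ convolved with the law of $W_L$, then concavity and (3) give
$$\Gamma_{u'}\ge H\Gamma_u. \tag{5}$$

**Step 3: Properties of $H$.** Suppose $e$ is odd and is nonnegative on the positive integers. For $k\ge0$, unimodality gives
$$\mathbb E\,e(k+2\eta)=\sum_{l\ge1}\left[\mathbb P(2\eta=l-k)-\mathbb P(2\eta=l+k)\right]e(l)\ge0.$$
Applied to the second difference of a tail, this shows that $H$ maps tails to tails. Applied to a difference of tails with the same value at $0$, it shows that $H$ preserves their order. Also $HG(0)=G(0)$.

Let $G$ be a tail and $C=G(0)-G$. For $k,y\ge0$ we have $C(k+y)+C(k-y)\le2C(k)$. This is concavity when $y\le k$. When $y>k$, it follows from $C(y+k)-C(y-k)\le C(2k)\le2C(k)$. Thus $HG\ge G$.

For $0\le y\le l$, telescoping and concavity give
$$\sum_{k\ge0}\left[C(k)-\frac{C(k+y)+C(k-y)}2\right]=\frac12\sum_{k=1}^y\left[C(k)+C(k-1)\right]\ge\frac{y^2C(l)}{2l}.$$
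Taking $y=2|\eta|$ and averaging, we obtain
$$\sum_{k\ge0}\left[HG(k)-G(k)\right]\ge2w\,\frac{G(0)-G(l)}l\qquad(l\ge2h). \tag{6}$$

Let $Y$ be a random walk with steps distributed as $\eta$, and put
$$F_t(k)=\mathbb P\Big(\min_{0\le i\le t}(k+2Y_i)<2h\Big),\qquad d_t=2w\sup_{l\ge2h}\frac{1-F_t(l)}l .$$
Then $F_t(k)=1$ for $k<2h$, and $F_{t+1}(k)=\mathbb EF_t(k+2\eta)$ for $k\ge2h$. Lévy's inequality gives
$$\sum_{k\ge0}F_t(k)\le2h+2\sqrt{wt},\qquad 1-F_t(l)\ge\mathbb P(|Y_t|\le l/2-h). \tag{7}$$

Take $l=2h+2\lceil\delta\sqrt{wt}\rceil$, apply the central limit theorem, and let $\delta\to0$. This yields $\liminf_t\sqrt t\,d_t\ge\sqrt{2w/\pi}$. By (4), there is a constant $K_1$ such that
$$\psi(t):=\sum_{s=0}^{t-1}d_s\ge c_1\sqrt{Lt}-K_1\qquad\text{for all }t\ge0. \tag{8}$$

**Step 4: An auxiliary tail.** Divide the steps of $W$ into blocks of length $L$. The block from $(r-1)L$ to $rL$ is *clean* if no $j_i$ lies strictly between these numbers. Run the search up to its last probe, treating each complete clean block, each remaining step, and each probe as one operation.

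Let $u$ be the law of the current position, restricted to the event that no probe has succeeded yet. Let $t$ count the clean blocks so far. We maintain a tail $G$ such that

1. $G(0)=u(\mathbb Z)$ and $G\le\Gamma_u$;
2. $G(i+k)\le G(i)F_t(k)$ for all $i,k\ge0$.

Its potential is $\Phi=\sum_{k\ge0}G(k)$. Initially $G=(1,0,0,\dots)$, and both properties hold.

*At a single step*, keep $G$. Both properties persist, since $\Gamma_u$ cannot decrease.

*At a probe*, one entry of $u$ is deleted, leaving $u'$. Thus $\Gamma_{u'}(k)\ge\Gamma_u(k+1)\ge G(k+1)$. Set
$$G'(0)=u'(\mathbb Z),\qquad G'(k)=G(k+1)\quad(k\ge1).$$
Since $G'(0)\ge G(1)$, this is the left shift of $G$ with its first entry possibly raised. It is therefore a tail with both properties. At probe $i$, the potential falls by at most $G(0)=\mathbb P(I\ge i)$.

*At a clean block*, set $G'=HG$. Property 1 follows from (5) and Step 3. Property 2 is trivial for $k<2h$. For $k\ge2h$,
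$$G'(i+k)=\mathbb EG(i+k+2\eta)\le G(i)F_{t+1}(k)\le G'(i)F_{t+1}(k).$$
By (6) and property 2 with $i=0$, the potential rises by at least $u(\mathbb Z)\,d_t$.

**Step 5: Accounting.** Let $t_i$ be the number of clean blocks before probe $i$. At clean block number $t+1$, we have $u(\mathbb Z)\ge\mathbb P(I<\infty,\ t_I>t)$. The total rise in $\Phi$ is thus at least $\mathbb E[\psi(t_I);I<\infty]$. The total fall is at most $\mathbb E\min(I,n)$. Bounding the final potential by property 2 and (7), we get
$$\mathbb E\min(I,n)+\big(2h+2\sqrt{wM}\big)\mathbb P(I=\infty)\ge\mathbb E[\psi(t_I);\,I<\infty]. \tag{9}$$

Each earlier probe spoils at most one block, so $t_i\ge j_i/L-i$. Choose $\delta>0$ with $(1+\delta)c<c_1$. By (8),
$$\psi(t_i)+\delta i\ge c_1\sqrt{j_i}-c_1\sqrt{Li}+\delta i-K_1\ge c_1\sqrt{j_i}-\frac{c_1^2L}{4\delta}-K_1 .$$
The left side is also nonnegative. For large $K$, it is therefore at least $(1+\delta)c\sqrt{j_i}\,\mathbf 1\{j_i\ge K\}$. Add $\delta\,\mathbb E\min(I,n)\ge\delta\,\mathbb E[I;I<\infty]$ to (9) and divide by $1+\delta$. Taking also $K\ge2h+2\sqrt w$ gives (2). ∎

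### B. From Search Cost to Age

For a parameter $m>0$, define
$$R(x)=\frac{q\mu}2\left(3x-\frac{x^2}m\right).$$
For $x\ge0$,
$$R(x)\le\min\left\{q\mu\sqrt{mx},\ \tfrac32q\mu x,\ \tfrac98q\mu m\right\}. \tag{10}$$
The first bound is the inequality $z(z-1)^2(z+2)\ge0$ at $z=\sqrt{x/m}$.

Fix $0<c<\kappa$ and $\varepsilon>0$, and take $m=(c/(q\mu))^2$. A *schedule* is a set of ages $a_1<a_2<\cdots$, containing all large integers, at which the node listens until its next reception. We first show that, uniformly over schedules,
$$(1+\varepsilon)\mathbb EN\ge\mathbb ER(J)-o(q\mu)\,\mathbb EJ. \tag{11}$$

Take $K$ from Theorem 1. Choose a constant $\beta\ge3$ with $c(\beta^2-3\beta)/2\ge K\sqrt\beta$, and put $M=\beta m$. Then $R(x)\le-K\sqrt M$ for $x\ge M$. Put
$$n_0=\left\lceil\big(K\sqrt M+2c\sqrt m\big)/\varepsilon\right\rceil .$$
Let $j_i$ be the integer nearest to $a_i/\mu$, with ties rounded down. Form the list of probes $(j_i,a_i)$ with $i\le n_0$ and $j_i\le M$, and let $n$ be its length. Theorem 1 says that $\mathbb EX\ge0$, where
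$$X=\min(I,n)+K\sqrt M\,\mathbf 1\{I=\infty\}-c\sqrt{j_I}\,\mathbf 1\{I<\infty,\ j_I\ge K\}.$$

A successful probe is a reception, so $I\ge N$. On the event $\Omega=\{|Z_J|<\mu/2\}$ we also have $j_N=J$. For large $p$, we claim that $X+R(J)\le(1+\varepsilon)N$ on $\Omega$.

* If $N\le n$, then $I=N$. By (10), $X+R(J)\le N+\frac32q\mu K\le(1+\varepsilon)N$.
* If $N>n=n_0$, then $X+R(J)\le n_0+K\sqrt M+2c\sqrt m\le(1+\varepsilon)n_0$.
* If $N>n$ and $n<n_0$, then $J=j_N>M$. Hence $X+R(J)\le n$.

Outside $\Omega$, we have $X+R(J)\le(1+\varepsilon)n_0=O(\sqrt m)$. Since $J$ is a bounded stopping time, Wald's second identity gives $\mathbb EZ_J^2=v\,\mathbb EJ$. Thus $\mathbb P(\Omega^c)\le4v\,\mathbb EJ/\mu^2$. Finally, $\sqrt m/\mu^2=c\,q\mu/\Lambda^2=o(q\mu)$. This proves (11).

Now take any policy with $\Delta<\infty$ and a horizon $\bar t$. For the analysis, keep the node ON from slot $\bar t$ onward, regardless of energy. Condition on the whole energy sequence, the private randomness, and the history up to a reception. The slots in which the node will listen while it hears nothing then form a schedule, and the source starts afresh. We may therefore sum (11) over the intervals that begin before $\bar t$.

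The last of these intervals ends by $\bar t+p+b$. For fixed $p$ and $\bar t\to\infty$, it follows that
$$\sum T\ge\bar t,\qquad\mathbb E\sum N\le q\bar t+O(1),\qquad\mathbb E\sum T^2\le2\Delta\bar t+o(\bar t).$$
The last bound holds because cutting the final interval at $\bar t$ changes $(\sum T^2)^{1/2}$ by at most $p+b$. Since $T/(p+b)\le J\le T/p$, we obtain
$$(1+\varepsilon)q\ge\frac{q\mu}2\left[\frac{3-o(1)}{p+b}-\frac{2\Delta}{p^2m}\right].$$
Hence $\Delta\ge(1-2\varepsilon-o(1))\mu m/2$. Letting $\varepsilon\to0$ and $c\to\kappa$ proves the following.

**Theorem 2.** *In the limit (1), uniformly over battery sizes,*
$$\Delta^*(B_{max})\ge\left(\frac4\pi-o(1)\right)\frac{v\lambda}{q^2}.$$
*The bound holds even if the node knows all energy arrivals in advance.*

## IV. Active Packet Drop Control for $B_{max}=1$

With a unit battery, every reception empties the battery. Both schemes in this section therefore have i.i.d. intervals.

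### A. Age-Threshold Scheme

We first show that the probability of a reception at age exactly $\tau$ tends to zero, uniformly in $\tau$. Fix $k$ and let $p>kb$.

If $\tau<k(p+b)$, energy is available with probability at most $qk(p+b)\to0$. Otherwise, counting $0$ as an update time,
$$\mathbb P(\text{update at }\tau)=\sum_x\mathbb P(W_k=x)\,\mathbb P(\text{update at }\tau-x)\le\max_x\mathbb P(W_k=x).$$
Indeed, $\tau-x$ ranges over at most $p$ consecutive slots, and these hold at most one update. The right side does not depend on $p$ and tends to zero as $k\to\infty$.

After age $\tau$, the node is ON exactly at energy arrivals. If there is no reception at age $\tau$, it thus receives the $V$th later update, where $V$ is an independent geometric variable with mean $1/q$. In that case $(V-1)p\le T-\tau\le V(p+b)$. With $a=\mu/q$, we get, uniformly in $\tau$,
$$\frac{\mathbb ET^2}{2\mathbb ET}=(1+o(1))\frac{\tau^2+2\tau a+2a^2}{2(\tau+a)}.$$
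The last fraction is at least $a$, and it is asymptotic to $a$ for $\tau=1$. Hence $\Delta_{th}(1)\sim\mu/q$.

### B. Sleep-and-Search Scheme

The node can instead hold each unit of energy until an update is likely. Let $m=\lceil(q\mu)^{-2}\rceil$ and $r_k=2^{3k/4}\sqrt m$. Let $k^*$ be the largest $k$ with $r_k\le\mu/4$. It exists for large $p$ because $\sqrt m/\mu\sim1/\Lambda$. After a reception, the node proceeds as follows.

* Stage $k=0,\dots,k^*$ consists of the periods $j$ with $2^km\le j<2^{k+1}m$. In period $j$, the node picks an age uniformly and independently among the integers within $r_k$ of $j\mu$. It listens at that age if it has energy.
* After age $t^*=2^{k^*+1}m\mu$, it listens whenever it has energy.

It is OFF at all other times.

Condition on a source path with $|Z_j|\le r_k$ throughout stage $k$. The node never listens strictly between ages $j\mu-3\mu/4$ and $j\mu-\mu/4$. For large $p$, energy arrives in this gap with probability at least $q\mu/4$. The age picked in period $j$ equals $W_j$ with probability at least $1/(3r_k)$. These events are independent, also across periods, and together they force $T\le W_j$.

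The stage has $2^km$ periods, and $q\mu\sqrt m\ge1$. Using Hoeffding's inequality for the excluded source paths, we find
$$\mathbb P\big(T>2^{k+1}m\mu\big)\le\rho_k:=2e^{-2^{k/2}/b^2}+e^{-2^{k/4}/12}\qquad(0\le k\le k^*).$$
Since $\sum_k4^k\rho_k<\infty$, we have $\mathbb E\min(T,t^*)^2=O(m^2\mu^2)$.

After $t^*$, any update that coincides with an energy arrival is received. Because $1/q\le m\Lambda$,
$$\mathbb E\big[((T-t^*)^+)^2\big]\le\rho_{k^*}\frac{2(p+b)^2}{q^2}=O\big(m^2\mu^2\Lambda^2\rho_{k^*}\big).$$
Maximality of $k^*$ gives $\Lambda=O(2^{3k^*/4})$, so $\Lambda^2\rho_{k^*}=O(1)$. Thus $\mathbb ET^2=O(m^2\mu^2)$. Since $T\ge m\mu-\mu/4$, the average AoI is $O(m\mu)$. Together with Section IV-A and Theorem 2, this proves the following.

**Theorem 3.** *In the limit (1),*
$$\Delta_{th}(1)\sim\frac1{q\lambda},\qquad\Delta^*(1)=\Theta\left(\frac\lambda{q^2}\right).$$

## V. Active Packet Drop Control for $B_{max}=\infty$

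### A. Age-Threshold Scheme

Write $\tau=j\mu-d$, where $j\ge0$ is an integer and $-\mu/4\le d<3\mu/4$. The node wakes $d$ slots before the expected time of update $j$. We have $N=W_J-\tau+1$ and $J=\min\{i:W_i\ge\tau\}$. Wald's identity gives
$$\mathbb EN=1+d+\mu\Big[\sum_{i\ge j}\mathbb P(W_i<\tau)-\sum_{i<j}\mathbb P(W_i\ge\tau)\Big].$$
Every gap is at least $p$. For large $p$, the event in a term with $|i-j|=r\ge1$ therefore implies $|Z_j|\ge rp-3\mu/4\ge r\mu/5$. By Chebyshev's inequality, these terms sum to $O(j/\mu^2)$. Since $1/\mu=q\mu/\Lambda$, we get, uniformly in $\tau$,
$$\mathbb EN=1+d+\mu\,\mathbb P(Z_j<-d)+o(q\mu)\,j. \tag{12}$$
The third term is the cost of waking too late and listening for a whole period.

For a constant $\theta>0$, set $m=2\theta v\ln\Lambda/(q\mu)^2$, and define $R$ with this $m$. Note that $q\mu m=O(\mu\ln\Lambda/\Lambda)=o(\mu)$.

*Lower bound.* Let $\theta<1$. We claim that, uniformly in $\tau$,
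$$\mathbb E[N\mid\tau]\ge R(j)-o(q\mu)\,j. \tag{13}$$
If $j\le1/(2q\mu)$ or $j\ge3m$, then $R(j)<1\le N$. Otherwise put $y=R(j)>0$. By (10),
$$y=o(j),\qquad y=O(\mu\ln\Lambda/\Lambda),\qquad \frac{y^2}{2vj}\le\theta\ln\Lambda .$$
By (12), it suffices to show that $d+\mu\,\mathbb P(Z_j<-d)\ge y$ for large $p$.

* If $d\ge y$, this is immediate.
* If $0\le d<y$, Cramér's theorem gives $\mu\,\mathbb P(Z_j<-y)\ge\mu\Lambda^{-\theta-o(1)}\ge y$.
* If $d<0$, the central limit theorem gives $-\mu/4+\mu\,\mathbb P(Z_j<0)\ge\mu/5\ge y$.

Now average (13) over a feasible law of $\tau$. We have $|T-j\mu|\le2\mu$ and $\mathbb ET\ge\mathbb EN/q\ge1/q\gg\mu$. Hence $\mathbb ET\sim\mu\,\mathbb Ej$ and $\mathbb ET^2\sim\mu^2\,\mathbb Ej^2$. The power constraint then yields $\mathbb Ej^2\ge(1-o(1))\,m\,\mathbb Ej$. Thus $\Delta_{th}(\infty)\ge(1-o(1))\mu m/2$.

*Upper bound.* Let $\theta>1$ and $j=\lceil m\rceil$. Choose an integer threshold with $d=\theta^{-1/4}q\mu m+O(1)$. Then $d^2/(2vj)\sim\sqrt\theta\ln\Lambda$. For large $p$, Cramér's theorem gives
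$$\mu\,\mathbb P(Z_j<-d)\le\mu/\Lambda=o(q\mu m).$$
By (12), $\mathbb EN\sim\theta^{-1/4}q\mu m$, while $T\sim\mu m$ on every path. The threshold is feasible, and its AoI is asymptotic to $\mu m/2$.

Letting $\theta\to1$ in both bounds gives $\Delta_{th}(\infty)\sim v\ln\Lambda/(\mu q^2)$.

### B. Sleep-and-Search Scheme

The logarithm arises because a threshold policy must make a miss very unlikely. Trying again one period later adds almost nothing to the age, so the node can instead search outward over several periods.

Fix $c>\kappa$, and let $m=\lceil(c/(q\mu))^2\rceil$ and $r=\lceil m^{1/4}\rceil$. Then $r\to\infty$ and $r=o(\mu)$. Until its next reception, the node listens at the ages in the union of the sets
$$A_k=\left\{a\in\mathbb Z:\ (k-1)r-b\le|a-(m+k)\mu|\le kr\right\},\qquad k\ge1.$$

Let $k_0$ be the least $k\ge1$ with $|Z_{m+k}|\le kr$. The steps of $Z$ have size at most $b$, so
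$$k_0\le1+\frac{|Z_m|}{r-b}.$$
If $k_0\ge2$, minimality gives $|Z_{m+k_0}|>(k_0-1)r-b$. Thus $W_{m+k_0}\in A_{k_0}$ in every case, and
$$m\mu\le T\le m\mu+k_0(\mu+r).$$
Since $|Z_m|\le bm$, we have $k_0=o(m)$. Hence $T\sim m\mu$ uniformly over source paths.

The set $A_k$ has at most $2(r+b+1)$ elements and starts no earlier than $m\mu+k(\mu-r)$. Only sets with $k\le k_0(\mu+r)/(\mu-r)$ are used, so $N\le(2+o(1))(|Z_m|+r)$. As $\mathbb E|Z_m|\sim\sqrt{2vm/\pi}$, for large $p$ we get
$$\mathbb EN\le(\kappa+o(1))\sqrt m<c\sqrt m\le q\,\mathbb ET. \tag{14}$$

It remains to enforce energy causality. For fixed $p$, $N$ is bounded by a constant $\bar N$. After a reception, the node runs the schedule above if it has at least $\bar N$ units. Otherwise it *recharges*: it sleeps until it has $\bar N+p+b$ units and then listens until the next update. This leaves at least $\bar N$ units.

Between recharges, the battery level at receptions is a random walk whose drift is positive by (14). With a fixed positive probability, this walk never falls below its starting level. The number of recharges therefore has finite mean. Each has a length with bounded second moment, so they do not affect the average AoI.

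The scheme thus achieves $\Delta\le(1+o(1))m\mu/2$. Letting $c\to\kappa$ and combining with Section V-A and Theorem 2 proves the following.

**Theorem 4.** *In the limit (1),*
$$\Delta_{th}(\infty)\sim\frac{v\lambda}{q^2}\ln\frac q{\lambda^2},\qquad\Delta^*(\infty)\sim\frac4\pi\,\frac{v\lambda}{q^2}.$$

## VI. Comparison of Schemes

In the limit (1), Theorems 3 and 4 give
$$\frac{\Delta_{th}(1)}{\Delta^*(1)}=\Theta\left(\frac q{\lambda^2}\right),\qquad\frac{\Delta_{th}(\infty)}{\Delta^*(\infty)}\sim\frac\pi4\ln\frac q{\lambda^2}.$$
For $q=\lambda^{1+\delta}$ with $0<\delta<1$, the first ratio has order $q^{-(1-\delta)/(1+\delta)}$.

For a Bernoulli source, [1] observes that a unit battery under full power down performs about as well as no battery, with AoI near $1/(q\lambda)$. Theorem 3 shows that its threshold policy has this same leading term on a nearly periodic source. With search, however, a unit battery comes within a constant factor of the unlimited-battery optimum. It also beats the best threshold policy with an unlimited battery, by a factor of order $\ln(q/\lambda^2)$.

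We can also compare the two power down modes for $B_{max}=\infty$. Under partial power down, receptions occur at rate at most $q$, so the Cauchy–Schwarz inequality gives $\Delta\ge1/(2q)$. Accepting every $(\lfloor\lambda/q\rfloor+1)$th update attains this asymptotically. Full power down therefore costs a factor asymptotic to $(8v/\pi)\lambda/q$. For the Bernoulli source, the formulas in [1] give the much larger factor $1/\lambda$.

## VII. Conclusion

For a periodic source with fixed, bounded, span-one jitter and $\lambda^2\ll q\ll\lambda$, we have determined how far age-threshold control under full power down can be improved. The largest possible gain is asymptotic to $(\pi/4)\ln(q/\lambda^2)$ with an unlimited battery, and it has order $q/\lambda^2$ with a unit battery. We have not determined the optimal constant for a fixed finite battery, nor the behavior when $q$ is of order $\lambda^2$ or smaller.
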